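# Distributionally Robust Control of Stochastic Jump Linear Systems: Safe Radii Independent of the Number of Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state feedback for a linear system with $n_x$ states and $n_u$ inputs that jumps independently among $k$ known modes, whose probabilities are estimated from $N$ i.i.d. observations. Schuurmans, Sopasakis and Patrinos obtain mean-square stability with confidence $1-\alpha$ by imposing a Lyapunov inequality over an $\ell_1$-ball of radius of order $\sqrt{(k+\ln(1/\alpha))/N}$. We show that $k$ can be replaced by $\min\{k,\ n_x\min(n_x,n_u)+n_u\}$, without any assumption on the modes or their probabilities. For positive definite weights, every solution then also bounds the true cost. For this joint guarantee and $\alpha\le1/20$, the radius is optimal up to a universal factor in the worst case over systems. It is also optimal for stability alone if $n_u$ is bounded or at least proportional to $n_x$. Finally, for a tightened inequality, equivalent to $2k$ linear matrix inequalities (LMIs), the optimal dimension in the same sense is $\min\{k,n_x+n_u\}$.

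## I. Introduction

### A. Background and motivation

A controller tuned to an empirical distribution may fail under the true one. Distributionally robust design guards against this by enforcing a stability condition over an *ambiguity set* of distributions. A larger set leaves fewer feasible controllers, so it matters how small the set may be.

For jump linear systems with $k$ modes, Schuurmans, Sopasakis and Patrinos [1] use an $\ell_1$-ball around the empirical distribution, with radius

$$
r_{\rm M}=\sqrt{\frac{2\ln(1/\alpha)}N}+\sqrt{\frac{2(k-1)}{\pi N}}+\frac{4k^{1/2}(k-1)^{1/4}}{N^{3/4}}.
$$

Later work on predictive control [2] uses the radius $\sqrt{2(k\ln2+\ln(1/\alpha))/N}$, as well as other divergences. These sets are built to contain the true distribution, and for that purpose the order $\sqrt{k/N}$ cannot be improved [3]. This is costly when, for instance, the modes are the failure patterns of many dependent components.

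Moment-based sets [4], [5] replace $k$ by the dimension of a disturbance vector, which is $n_x(n_x+n_u)$ for unstructured modes. The bounds of [4], which treats observed disturbances as we do, also need a known sub-Gaussian constant of the whitened disturbance. No such constant holds uniformly when modes can be rare.

That an ambiguity set need not contain the true distribution is a known idea. It can suffice to control the true value function in a Markov decision process [6], or the true loss in a static problem [7]. Vapnik–Chervonenkis (VC) theory has also been used to bound the probability that an uncertain matrix inequality is violated [8]. We build on both ideas to determine the radius that the design of [1] needs.

### B. Main contributions

Let $\nu=\min\{n_x,n_u\}$ and

$$
\varphi(s)=\min\Big\{1,\sqrt{\big(\min\{k,s\}+\ln(1/\alpha)\big)/N}\Big\}.
$$

Firstly, we prove that the stability guarantee of [1] holds with a radius of order $\varphi(n_x\nu+n_u)$, together with a cost bound for positive definite weights (Theorem 1). As in [1], the guarantee covers all feasible controllers at once.

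Secondly, we show that a tightened condition only needs a radius of order $\varphi(n_x+n_u)$ (Theorem 2). The constants are explicit, and the condition is represented exactly by $2k$ LMIs.

Thirdly, we prove that both orders are optimal in the worst case, for all $k\ge2$, $n_x$, $n_u$, $N$ and $\alpha\le1/20$ (Theorem 3). If the untightened condition is only asked to give stability, our lower bound is of order $\varphi(\nu^2+n_x+n_u)$. This matches Theorem 1 except in the range $1\ll n_u\ll n_x$, which we leave open.

### C. Notation

We write $\Delta_k$ for the probability simplex, $e_i$ for the standard basis vectors, $|\cdot|$ for the Euclidean norm and $\rho$ for the spectral radius. For $q\in\Delta_k$ and $f\in\mathbb R^k$, let $q[f>t]=\sum_{i:f_i>t}q_i$ and $\mathcal A_r(q)=\{\mu\in\Delta_k:\|\mu-q\|_1\le r\}$.

## II. Problem statement

### A. Stability and cost of jump linear systems

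Consider

$$
x_{t+1}=A_{w_t}x_t+B_{w_t}u_t,
$$

where the $w_t\in\{1,\dots,k\}$, $k\ge2$, are i.i.d. with distribution $p$. The matrices are known and $p$ is not. We are given the empirical distribution $\hat p$ of a separate sample of $N$ independent draws from $p$.

Fix weights $Q\succ0$ and $R\succ0$. For a feedback $u=Kx$, put

$$
\bar A_i=A_i+B_iK,\qquad S_K=Q+K^\top RK,\qquad \mathcal T_{K,\mu}(P)=\sum_i\mu_i\bar A_i^\top P\bar A_i .
$$

The operator $\mathcal T_{K,\mu}$ acts on symmetric matrices and preserves the semidefinite order.

The closed loop is *mean-square stable* (MSS) if $\mathbb E[x_tx_t^\top]\to0$ for every $x_0$. This holds if and only if $\mathcal T_{K,p}(P)\prec P$ for some $P\succ0$ [9]. The true cost from $x_0=x$ is

$$
J_K(x)=\mathbb E\sum_{t\ge0}x_t^\top S_Kx_t=\sum_{t\ge0}x^\top\mathcal T_{K,p}^t(S_K)x .
$$

### B. Safe radii

The design condition of [1] asks for $K$ and $P\succ0$ with

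$$
\mathcal T_{K,\mu}(P)+S_K\preceq P\qquad\text{for all }\mu\in\mathcal A_r(\hat p). \tag{1}
$$

By compactness and scaling of $P$, a gain satisfies (1) for some $P\succ0$ if and only if, for some $P\succ0$,

$$
\mathcal T_{K,\mu}(P)\prec P\qquad\text{for all }\mu\in\mathcal A_r(\hat p). \tag{2}
$$

**Definition 1 (Safe radius).** A pair $(K,P)$ is *valid* if the closed loop is MSS and $J_K(x)\le x^\top Px$ for all $x$. Given $(k,n_x,n_u,N,\alpha)$, a radius $r\ge0$ is *safe* if, for every system of these dimensions and all $Q,R,p$, with probability at least $1-\alpha$ every solution of (1) is valid. The infimum of the safe radii is denoted by $r_{\rm cost}$. Requiring only MSS defines $r_{\rm stab}$.

Since $\mathcal A_2(\hat p)=\Delta_k$, we have $r_{\rm stab}\le r_{\rm cost}\le2$. A safe radius remains safe for any sufficient condition for (1), including the $2k^2$ matrix inequalities of [1].

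## III. Learning-based choice of the radius

### A. Vapnik–Chervonenkis bounds

An $\ell_1$-ball dominates the mean of a function as soon as the superlevel sets of that function are well estimated.

**Lemma 1.** Let $q,q'\in\Delta_k$ and $f\in\mathbb R^k$ satisfy $q'[f>t]\le q[f>t]+r/2$ for all $t$. Then $\mu^\top f\ge q'^\top f$ for some $\mu\in\mathcal A_r(q)$.

*Proof.* Remove mass $\min\{1,r/2\}$ from $q$, starting at the lowest values of $f$, and place it on a maximizer of $f$. The result $\mu$ lies in $\mathcal A_r(q)$. For $t<\max_if_i$,

$$
\mu[f>t]=\min\{1,q[f>t]+r/2\}\ge q'[f>t].
$$

Integrate over $t$ from $\min_if_i$ to $\max_if_i$. ∎

The next lemma combines standard results.

**Lemma 2.** There is a universal constant $C_0$ with the following property. If $g:\mathbb R^D\to\mathbb R^k$ has polynomial components of degree at most $6$, then with probability at least $1-\alpha$,

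$$
\sup_\omega\big|p[g(\omega)>0]-\hat p[g(\omega)>0]\big|\le C_0\sqrt{\frac{\min\{k,11D\}}N}+\sqrt{\frac{\ln(1/\alpha)}{2N}} .
$$

*Proof.* By Warren's theorem, in the form given in [10], $s\ge D$ polynomials of degree at most $6$ in $D$ variables have at most $(48es/D)^D$ sign patterns. This is less than $2^s$ for $s\ge11D$. Hence the sets $\{i:g_i(\omega)>0\}$ have VC dimension at most $\min\{k,11D\}$.

For a class of VC dimension at most $V\ge1$, the expected supremum is at most $C_0\sqrt{V/N}$ [11, Thm. 8.3.23]. Changing one observation changes the supremum by at most $1/N$, so McDiarmid's inequality gives the claim. ∎

### B. A radius determined by the system dimensions

Put $d=n_x\nu+n_u$. Applying Lemma 2 to all matrices $P$ would cost order $n_x^2$ parameters, even for a single input. We apply it to the true discounted value functions instead, which form a smaller family.

Let $\mathcal T_0=\mathcal T_{0,p}$ be the open-loop operator. Call $\gamma\in(0,1)$ *admissible* for $K$ if $\gamma\rho(\mathcal T_{K,p})<1$ and $I-\gamma\mathcal T_0$ is invertible. The second requirement excludes finitely many values. For admissible $\gamma$, define

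$$
P_{K,\gamma}=\sum_{t\ge0}\gamma^t\mathcal T_{K,p}^t(S_K)=S_K+\gamma\mathcal T_{K,p}(P_{K,\gamma})\succ0. \tag{3}
$$

Let $\mathcal F$ consist of the vectors $f\in\mathbb R^k$ with $f_i=x^\top\bar A_i^\top P_{K,\gamma}\bar A_ix$, for all $x$, all $K$ and all admissible $\gamma$. This family depends on $p$, but not on the sample.

**Lemma 3.** $\mathcal F$ is contained in the image of a polynomial map of degree at most $6$ in $5d-1$ variables.

*Proof.* Write $n=n_x$, $X=P_{K,\gamma}$ and

$$
E=\gamma\sum_ip_iB_i^\top XA_i+\tfrac12\Big(R+\gamma\sum_ip_iB_i^\top XB_i\Big)K .
$$

Expanding (3) gives

$$
(I-\gamma\mathcal T_0)X=Q+K^\top E+E^\top K.
$$

The matrix $K^\top E$ has rank at most $\nu$, so it equals $U^\top V$ for some $U,V\in\mathbb R^{\nu\times n}$.

The symmetric matrices form a space of dimension at most $n^2$. The adjugate of $I-\gamma\mathcal T_0$ is therefore $\sum_{j<n^2}\gamma^j\mathcal D_j$, with operators $\mathcal D_j$ independent of $K$ and $\gamma$. For $0\le s,t<n$, put $a_s=\gamma^s/\det(I-\gamma\mathcal T_0)$ and $b_t=\gamma^{nt}$. Then

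$$
X=\sum_{s,t=0}^{n-1}a_sb_t\,\mathcal D_{s+nt}\big(Q+U^\top V+V^\top U\big).
$$

This expression has degree at most $4$ in $(a,b,U,V)$. With $M_i=[A_i\ B_i]$ and $z=(x,Kx)$, we have $f_i=z^\top M_i^\top XM_iz$. Treating $(a,b,U,V,z)$ as free gives degree at most $6$ in $2n\nu+3n+n_u\le5d-1$ variables. ∎

**Theorem 1 (Safe radius).** There is a universal constant $C_1$ such that, for all dimensions, all $N$ and all $\alpha\in(0,1)$, the radius

$$
r_{\rm VC}=C_1\sqrt{\frac{\min\{k,\ n_x\nu+n_u\}}N}+\sqrt{\frac{2\ln(1/\alpha)}N}
$$

is safe.

*Proof.* Take $C_1=2\sqrt{55}\,C_0$ and $r=r_{\rm VC}$. Apply Lemma 2 to the polynomials $f_i-t$ obtained from Lemma 3, with the threshold $t$ as one more variable. By Lemma 1, with probability at least $1-\alpha$,

$$
\text{every }f\in\mathcal F\text{ satisfies }p^\top f\le\mu^\top f\text{ for some }\mu\in\mathcal A_r(\hat p). \tag{4}
$$

Assume (4), and let $(K,P)$ solve (1).

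We first show that $P_{K,\gamma}\preceq P$ for every admissible $\gamma$. Let $\lambda>0$ be the maximum of $x^\top P_{K,\gamma}x/x^\top Px$, attained at $x\ne0$. Let $f\in\mathcal F$ correspond to $(x,K,\gamma)$, and take $\mu$ from (4). Using (3), $f\ge0$, $P_{K,\gamma}\preceq\lambda P$ and (1), we obtain

$$
\begin{aligned}
\lambda x^\top Px&=x^\top S_Kx+\gamma p^\top f\le x^\top S_Kx+\mu^\top f\\
&\le x^\top S_Kx+\lambda x^\top\mathcal T_{K,\mu}(P)x\\
&\le\lambda x^\top Px+(1-\lambda)x^\top S_Kx .
\end{aligned}
$$

Since $S_K\succ0$, it follows that $\lambda\le1$.

Now choose $\delta\in(0,1)$ with $S_K\succeq\delta P$. Then (3) gives $\gamma\mathcal T_{K,p}(P_{K,\gamma})\preceq(1-\delta)P_{K,\gamma}$. Every symmetric matrix lies between two multiples of $P_{K,\gamma}$, so iterating yields $\gamma\rho(\mathcal T_{K,p})\le1-\delta$ for all admissible $\gamma$.

If $\rho(\mathcal T_{K,p})\ge1$, admissible values approaching $1/\rho(\mathcal T_{K,p})$ would contradict this. Hence $\rho(\mathcal T_{K,p})<1$. Letting $\gamma\uparrow1$ gives

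$$
P_K:=\sum_{t\ge0}\mathcal T_{K,p}^t(S_K)\preceq P,
$$

which is the cost bound. Finally, $P_K\succ0$ and $P_K-\mathcal T_{K,p}(P_K)=S_K\succ0$, which gives MSS. ∎

The smaller radius also reduces the sample size needed for feasibility, although $\hat p$ may still be far from $p$.

**Corollary 1 (Sample complexity).** Suppose that some pair satisfies (1) with $\mathcal A_\varepsilon(p)$ in place of $\mathcal A_r(\hat p)$, and that $r_{\rm VC}\le\varepsilon/2$. Then, with probability at least $1-2\alpha$, condition (1) with $r=r_{\rm VC}$ is feasible and all its solutions are valid. A sample size of order $(\min\{k,d\}+\ln(1/\alpha))/\varepsilon^2$ therefore suffices.

*Proof.* For the given pair, apply Lemma 2 to $f_i(x)-t$, where $f_i(x)=x^\top\bar A_i^\top P\bar A_ix$. With probability at least $1-\alpha$, all $x$, $t$ and $\mu\in\mathcal A_r(\hat p)$ satisfy

$$
\mu[f(x)>t]\le\hat p[f(x)>t]+r/2\le p[f(x)>t]+\varepsilon/2 .
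$$

By Lemma 1, $\mu^\top f(x)\le\mu'^\top f(x)$ for some $\mu'\in\mathcal A_\varepsilon(p)$. Thus the pair solves (1). Theorem 1 and a union bound finish the proof. ∎

## IV. Design of controllers with a tightened condition

We now ask for $K$ and $P\succ0$ with

$$
\mathcal T_{K,\hat p}(P)+\tfrac r2\bar A_j^\top P\bar A_j+S_K\preceq P,\qquad j=1,\dots,k. \tag{5}
$$

This implies (1), because $\mu^\top f\le\hat p^\top f+\frac r2\max_jf_j$ for $f\ge0$ and $\mu\in\mathcal A_r(\hat p)$. Conversely, $(\hat p+\frac r2e_j)/(1+\frac r2)$ lies in $\mathcal A_r(\hat p)$, so (5) follows from

$$
(1+\tfrac r2)\,\mathcal T_{K,\mu}(P)+S_K\preceq P\qquad\text{for all }\mu\in\mathcal A_r(\hat p). \tag{6}
$$

The tightening thus costs at most a factor $1+r/2$ in the contraction rate. In return, the dimension in the radius becomes linear.

The next lemma is the reason. Its proof bounds a supremum through the dimension of a space of polynomials, an idea used by Barvinok [12], and uses a scalar inequality from Delyon [13]. Related approximations of quantum channels by about linearly many random terms appear in [14], [15], for specially chosen sampling distributions.

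**Lemma 4.** Let $\Lambda=4n_x+2n_u+\ln(1/\alpha)$ and $M_i=[A_i\ B_i]$. With probability at least $1-\alpha$, for all $P\succeq0$ and $z\in\mathbb R^{n_x+n_u}$, the vector $f_i=z^\top M_i^\top PM_iz$ satisfies

$$
p^\top f\le\hat p^\top f+\sqrt{8\Lambda/N}\,\max_if_i .
$$

*Proof.* We first treat $P=hh^\top$. Let $w^1,\dots,w^N$ be the sample, and put

$$
g_i=h^\top M_iz,\qquad \xi_i=\sum_lp_lg_l^2-g_i^2,\qquad\sigma^2=\sum_ip_i\xi_i^2 .
$$

Let $E_q$ be the elementary symmetric polynomial of degree $q$ in $\xi_{w^1},\dots,\xi_{w^N}$. These variables are independent and centered, so

$$
\mathbb EE_q^2=\binom Nq\sigma^{2q}\le\frac{(N\sigma^2)^q}{q!}.
$$

Moreover, $E_q$ is a homogeneous polynomial of degree $2q$ in each of $h$ and $z$. As $(h,z)$ varies, it therefore stays in a fixed space of random variables of dimension at most

$$
H_q=\binom{n_x+2q-1}{2q}\binom{n_x+n_u+2q-1}{2q}.
$$

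Let $\Phi_q$ be the sum of the squares of an $L^2$-orthonormal basis of this space. Then $\mathbb E\Phi_q\le H_q$. By Cauchy–Schwarz, at every sample of positive probability,

$$
E_q^2\le\Phi_q\,(N\sigma^2)^q/q!\qquad\text{for all }h,z. \tag{7}
$$

Put $\Phi=\sum_{q=0}^N2^{-q}\Phi_q$. Multiply the series $\sum_j\binom{n+j-1}js^j=(1-s)^{-n}$ for $n=n_x$ and $n=n_x+n_u$, at $s=2^{-1/4}$. Keeping the terms with both indices equal to $2q$ gives

$$
\mathbb E\Phi\le(1-2^{-1/4})^{-(2n_x+n_u)}\le e^{4n_x+2n_u}.
$$

By Markov's inequality, $\Phi\le e^\Lambda$ with probability at least $1-\alpha$. We work on this event, which does not depend on $(h,z)$.

For every $\lambda>0$, (7) and Cauchy–Schwarz give

$$
\prod_{j=1}^N\big(1+\sqrt3\lambda\xi_{w^j}+\lambda^2\xi_{w^j}^2\big)=\Big|\sum_{q=0}^N(\lambda e^{\mathrm i\pi/6})^qE_q\Big|^2\le\Phi\,e^{2N\lambda^2\sigma^2}.
$$

For all real $y$, we have $\ln(1+\sqrt3y+y^2)\ge\sqrt3y-y^2/2$. Indeed, the difference vanishes at $0$ and has derivative $y^3/(1+\sqrt3y+y^2)$, whose denominator is positive. Taking logarithms therefore gives

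$$
\sqrt3\lambda\sum_i\hat p_i\xi_i\le\frac\Lambda N+\lambda^2\Big(2\sigma^2+\frac12\sum_i\hat p_i\xi_i^2\Big)\qquad\text{for all }h,z\text{ and }\lambda>0. \tag{8}
$$

For general $P\succeq0$, average (8) over a centered Gaussian vector $h$ with covariance $P$. Write $F=\max_if_i$. Then $\mathbb E_hg_i^2=f_i$, and the Gaussian fourth-moment formula gives

$$
\mathbb E_h(g_i^2-g_l^2)^2\le3f_i^2+3f_l^2-2f_if_l\le4F^2 .
$$

The last step uses convexity on $[0,F]^2$. Since $\sigma^2=\frac12\sum_{i,l}p_ip_l(g_i^2-g_l^2)^2$ and $\xi_i^2\le\sum_lp_l(g_i^2-g_l^2)^2$, we get $\mathbb E_h\sigma^2\le2F^2$ and $\mathbb E_h\xi_i^2\le4F^2$. Hence

$$
\sqrt3\lambda\,(p-\hat p)^\top f\le\Lambda/N+6\lambda^2F^2 .
$$

Dividing by $\sqrt3\lambda$ and taking the infimum over $\lambda$ proves the lemma. ∎

**Theorem 2 (Radius for the tightened condition).** Let $\alpha\in(0,1)$ and

$$
r=\sqrt{\frac{32\big(\min\{k,\ 4n_x+2n_u\}+\ln(1/\alpha)\big)}N}. \tag{9}
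$$

With probability at least $1-\alpha$, every solution of (5) satisfies $\mathcal T_{K,p}(P)+S_K\preceq P$ and is valid.

*Proof.* With probability at least $1-\alpha$, all vectors $f$ of Lemma 4 satisfy $p^\top f\le\hat p^\top f+\frac r2\max_jf_j$. For $k\ge4n_x+2n_u$, this is that lemma. Otherwise it follows from the Bretagnolle–Huber–Carol inequality $\mathbb P[\|\hat p-p\|_1>r]\le2^ke^{-Nr^2/2}$ [2, Prop. III.10].

Taking $z=(x,Kx)$ and using (5) gives $\mathcal T_{K,p}(P)+S_K\preceq P$. This implies MSS, and iterating it gives the cost bound. ∎

**Proposition 1.** With $W=P^{-1}\succ0$ and $Z=KW$, condition (5) holds if and only if there are symmetric $X_1,\dots,X_k$ such that, for $j=1,\dots,k$,

$$
\begin{bmatrix}X_j&(A_jW+B_jZ)^\top\\A_jW+B_jZ&W\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}W-\sum_i\hat p_iX_i-\frac r2X_j&W&Z^\top\\W&Q^{-1}&0\\Z&0&R^{-1}\end{bmatrix}\succeq0 .
$$

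*Proof.* By Schur complements, the LMIs state that $X_j\succeq W\bar A_j^\top P\bar A_jW$ and $\sum_i\hat p_iX_i+\frac r2X_j+WS_KW\preceq W$. These imply (5) after multiplication by $P$ on both sides. For the converse, take $X_j=W\bar A_j^\top P\bar A_jW$. ∎

For example, let $n_x=4$, $n_u=2$, $k=2^{20}$, $N=10^5$ and $\alpha=0.05$. Then $r_{\rm M}>2$, so the ambiguity set of [1] is the whole simplex, while (9) gives $r<0.086$. For small $k$ the constants of [1] are better. All these radii are deterministic, so the choice can be made before sampling.

## V. Worst-case examples

We construct systems in which the gain can exploit any error in $\hat p$. The systems are fixed in advance, and only $(K,P)$ depends on the sample.

### A. From estimation errors to false certificates

Let $p$ be supported on the first $m\le k$ modes, and let the other modes be copies of mode $m$. Suppose that $\|\hat p-p\|_1>r$. For $i\le m$, set $\tau_i=1$ if $p_i>\hat p_i$ and $\tau_i=0$ otherwise. Set $\tau_i=\tau_m$ for $i>m$.

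Then $(p-\hat p)^\top\tau>r/2$, whereas $(\mu-\hat p)^\top\tau\le r/2$ on $\mathcal A_r(\hat p)$. Hence there is $\theta\in(0,1)$ with

$$
\max_{\mu\in\mathcal A_r(\hat p)}\mu^\top\tau<\theta<p^\top\tau . \tag{10}
$$

The size of the estimation error is classical. We use the following form, which is proved in the Appendix.

**Lemma 5.** Let $\alpha\le1/20$ and $c_0=1/66$.

(i) For $2\le m\le k$, there is a $p$ supported on the first $m$ modes such that $\|\hat p-p\|_1>c_0\min\{1,\sqrt{m/N}\}$ with probability greater than $\alpha$.

(ii) If $p_1=p_2=1/2$, then $2(p_1-\hat p_1)>c_0\min\{1,\sqrt{\ln(1/\alpha)/N}\}$ with probability greater than $\alpha$.

Two of the examples act over two time steps.

**Lemma 6.** Consider a closed loop $\xi^+=F\zeta$, $\zeta^+=G_w\xi$, with $\xi\in\mathbb R^l$, such that every $Y_i=FG_i$ is symmetric.

(i) If $\sum_i\mu_iY_i^2\prec I$ for all $\mu\in\mathcal A_r(\hat p)$, then (2) holds for some $P\succ0$.

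(ii) If $\sum_ip_i\operatorname{tr}Y_i^2>l$, then the closed loop is not MSS.

*Proof.* (i) Under $\mu$, the expected decrease of $|\xi|^2+|F\zeta|^2+\delta|\zeta|^2$ is

$$
\xi^\top\Big(I-\sum_i\mu_iY_i^2-\delta\sum_i\mu_iG_i^\top G_i\Big)\xi+\delta|\zeta|^2 .
$$

By compactness, a small $\delta>0$ makes this positive definite for all $\mu\in\mathcal A_r(\hat p)$.

(ii) The operator $\mathcal L(X)=\sum_ip_iY_iXY_i$ is self-adjoint on the symmetric matrices with the trace inner product. Since $\langle I,\mathcal L(I)\rangle>\langle I,I\rangle$, it has an eigenvalue above $1$. As $\xi_{t+2}=Y_{w_t}\xi_t$, MSS would give $\mathcal L^t(\xi_0\xi_0^\top)\to0$ for all $\xi_0$. Then $\mathcal L^t\to0$, a contradiction. ∎

### B. The systems

Assume (10) throughout, and take $Q=I$ and $R=I$. Surplus states are mapped to zero, and surplus inputs are unused.

**Example 1 ($m\le n_u$).** Let $x\in\mathbb R$ and $x^+=e_w^\top u$. The gain $K=\theta^{-1/2}(\tau_1,\dots,\tau_m)^\top$ gives $\bar A_i^2=\tau_i/\theta$. It satisfies (2) and is not stabilizing.

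**Example 2 ($m\le n_x-1$).** Let $(\xi,\zeta)\in\mathbb R\times\mathbb R^m$, with $\xi^+=u$ and $\zeta^+=\xi e_w$. The feedback $u=\theta^{-1/2}\sum_{i\le m}\tau_i\zeta_i$ gives $Y_i^2=\tau_i/\theta$. By Lemma 6, it satisfies (2) and is not stabilizing.

The next two examples store one label in each entry of a matrix. For $m\le ab$, assign distinct vectors $v_i=(e_{s(i)},e_{t(i)})\in\mathbb R^a\times\mathbb R^b$ to the modes $i\le m$. Choose $H\in\{\pm1\}^{b\times a}$ with $H_{t(i)s(i)}=2\tau_i-1$, and put $\Gamma=[H\ I_b]$. Then

$$
|v_i|^2=2,\qquad|\Gamma v_i|^2=b-1+4\tau_i . \tag{11}
$$

**Example 3 ($m\le ab$, $\ 1+a+b\le n_x$, $\ b\le n_u$).** Let $(y,\zeta)\in\mathbb R\times\mathbb R^{a+b}$, with $y^+=0$ and $\zeta^+=yv_w$. Take $u=\Gamma\zeta$ and $P=\operatorname{diag}(b+2+4\theta,\ I+\Gamma^\top\Gamma)$. By (11),

$$
\mathcal T_{K,\mu}(P)+S_K=\operatorname{diag}(b+2+4\mu^\top\tau,\ I+\Gamma^\top\Gamma),
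$$

so (1) holds. The true cost from $(1,0)$ is $b+2+4p^\top\tau>P_{11}$, so the pair is not valid.

To turn such an error into instability, we place it in a loop of almost orthogonal reflections.

**Example 4 ($m\le b^2$, $\ 4b+3\le n_x$, $\ 3b+2\le n_u$).** Take $a=b$ and $\bar v_i=(1,v_i)$. The state is $(\xi,\zeta',\zeta'')\in\mathbb R^{b+1}\times\mathbb R^{b+1}\times\mathbb R^{2b+1}$, the input is $(u',u'')\in\mathbb R^{b+1}\times\mathbb R^{2b+1}$, and

$$
\xi^+=u',\qquad\zeta'^+=\xi,\qquad\zeta''^+=\bar v_w\bar v_w^\top u'' .
$$

For small $\eta>0$, define

$$
\kappa=\sqrt{1-\eta^{5/2}},\qquad L=\begin{bmatrix}\sqrt{1-\eta^2(b-1+4\theta)}&0\\0&\eta\Gamma\end{bmatrix},
$$

and use the feedback $u'=\kappa(\zeta'-2L\zeta'')$, $u''=L^\top\xi$. The closed loop has the form of Lemma 6, with

$$
Y_i=\kappa(I-2y_iy_i^\top),\qquad y_i=L\bar v_i=e_1+O(\eta).
$$

By (11), $|y_i|^2=1+4\eta^2(\tau_i-\theta)$. Therefore

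$$
\begin{aligned}
Y_i^2&=\kappa^2\big(I+4(|y_i|^2-1)y_iy_i^\top\big)\\
&=(1-\eta^{5/2})I+16\eta^2(\tau_i-\theta)e_1e_1^\top+O(\eta^3).
\end{aligned}
$$

For sufficiently small $\eta$, (10) now gives

$$
\sum_i\mu_iY_i^2\preceq\big(1-\eta^{5/2}+O(\eta^3)\big)I\prec I\qquad\text{uniformly over }\mu\in\mathcal A_r(\hat p),
$$

and

$$
\sum_ip_i\operatorname{tr}Y_i^2=b+1+16\eta^2(p^\top\tau-\theta)+O(\eta^{5/2})>b+1 .
$$

By Lemma 6, the gain satisfies (2) and is not stabilizing.

### C. Optimality of the radii

Define $\tilde r_{\rm cost}$ and $\tilde r_{\rm stab}$ as in Definition 1, with (5) in place of (1).

**Theorem 3 (Optimal radii).** There are universal constants $c,C>0$ such that, for all $k\ge2$, all $n_x,n_u,N\ge1$ and all $\alpha\in(0,1/20]$,

$$
\begin{aligned}
c\,\varphi(n_x\nu+n_u)&\le r_{\rm cost}\le C\varphi(n_x\nu+n_u),\\
c\,\varphi(\nu^2+n_x+n_u)&\le r_{\rm stab}\le C\varphi(n_x\nu+n_u),\\
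c\,\varphi(n_x+n_u)&\le\tilde r_{\rm stab}\le\tilde r_{\rm cost}\le C\varphi(n_x+n_u).
\end{aligned}
$$

*Proof.* The upper bounds follow from Theorems 1 and 2, since the radius $2$ is always safe.

For the lower bounds, first consider the scalar system with $x^+=u$ in mode $1$ and $x^+=0$ otherwise, and let $p_1=p_2=1/2$. If $2(p_1-\hat p_1)>r$, then (10) holds with $\tau=e_1$ and some $\theta$. The gain $\theta^{-1/2}$ then satisfies (2) without being stabilizing. By Lemma 5(ii),

$$
r_{\rm cost}\ge r_{\rm stab}\ge c_0\min\{1,\sqrt{\ln(1/\alpha)/N}\}. \tag{12}
$$

Suppose next that one of Examples 1–4 accommodates $M$ modes, and take $m=\min\{k,M\}$. Lemma 5(i) bounds the relevant radius below by $c_0\min\{1,\sqrt{m/N}\}$. For $m\le1$, this bound already follows from (12). Combined with (12), it shows that the radius is at least $c_0\varphi(M)/\sqrt2$. The following values of $M$ are available.

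- For $r_{\rm stab}$, Examples 1 and 2 give $M=\max\{n_u,n_x-1\}\ge(n_x+n_u)/3$.
- For $r_{\rm stab}$ and $\nu\ge7$, Example 4 with $b=\lfloor(\nu-3)/4\rfloor$ gives $M\ge\nu^2/100$. For $\nu\le6$, we have $\nu^2\le6n_x$.
- For $r_{\rm cost}$ and $n_x\ge3$, Example 3 with $a=\lfloor(n_x-1)/2\rfloor$ and $b=\min\{a,n_u\}$ gives $M\ge n_x\nu/16$. For $n_x\le2$, we have $n_x\nu\le2n_x$.

Taking the largest available $M$, and using $r_{\rm cost}\ge r_{\rm stab}$ and $\varphi(\beta s)\ge\sqrt\beta\,\varphi(s)$ for $0<\beta\le1$, proves the first two lines.

For the third line, let $r\le2$. Every $\mu\in\mathcal A_r(\hat p)$ satisfies

$$
(1+\tfrac r2)^2\mu^\top\tau\le(1+\tfrac r2)^2(\hat p^\top\tau+\tfrac r2)\le\hat p^\top\tau+\tfrac72r .
$$

If $2(p-\hat p)^\top\tau>7r$, choose $\theta$ strictly between $\hat p^\top\tau+\frac72r$ and $p^\top\tau$. In the scalar system above and in Examples 1 and 2, the closed loop multiplied by $\sqrt{1+r/2}$ then still satisfies (2). After scaling $P$, the original closed loop satisfies (6), and hence (5), but it is not MSS. The bounds obtained from these three systems therefore hold for $\tilde r_{\rm stab}$ with $c_0/7$ in place of $c_0$. ∎

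**Remark.** For $n_x=n_u=n$, $k\ge n^2$, $N\ge n^2$ and fixed $\alpha\le1/20$, stability under (1) needs a radius of order $n/\sqrt N$. Under (5), the required order is $\sqrt{n/N}$. These lower bounds concern guarantees for all feasible gains, with a radius fixed by $(k,n_x,n_u,N,\alpha)$. They do not exclude smaller radii for a particular system or for one specially selected gain.

## VI. Conclusion

The $\ell_1$-ambiguity set of [1] need not contain the mode distribution. For positive definite weights and $\alpha\le1/20$, the smallest radius that certifies stability and cost for all feasible controllers has worst-case order $\varphi(n_x\min\{n_x,n_u\}+n_u)$. Tightening the Lyapunov inequality reduces this to $\varphi(n_x+n_u)$ and gives an exact LMI formulation.

The order of $r_{\rm stab}$ for $1\ll n_u\ll n_x$ remains open. Sharper constants and Markovian switching are also left for future work.

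## Appendix

*Proof of Lemma 5.* (i) Let $p$ be uniform on $m'=\min\{m,2N\}\ge2$ modes. Each centered count $N(\hat p_i-p_i)$, $i\le m'$, has variance $\sigma^2=N(m'-1)/m'^2\ge1/4$. Its fourth moment is at most $3\sigma^4+\sigma^2\le7\sigma^4$. By Hölder's inequality, its mean absolute value is at least $\sigma/\sqrt7$.

Put $X=\|\hat p-p\|_1$ and $s=m'\sigma/N=\sqrt{(m'-1)/N}$. Then $\mathbb EX\ge s/\sqrt7$ and $\mathbb EX^2\le s^2$. The Paley–Zygmund inequality gives

$$
\mathbb P[X>s/19]\ge\mathbb P[X>\mathbb EX/7]\ge\frac{36}{343}>\frac1{10}. \tag{13}
$$

Since $s\ge\min\{1,\sqrt{m/(2N)}\}$, the claim follows.

(ii) By (13) with $m=2$ and symmetry, a sum of $n\ge1$ independent uniform signs exceeds $\sqrt n/19$ with probability greater than $1/20$. The variable $2N(p_1-\hat p_1)$ is a sum of $N$ such signs. Split them into

$$
j=\min\{N,\lfloor\ln(1/\alpha)/\ln20\rfloor\}\ge1
$$

blocks, each of size at least $N/(2j)$. With probability greater than $20^{-j}\ge\alpha$, every block exceeds its threshold. In that case $2(p_1-\hat p_1)>\sqrt{j/(2N)}/19$. The claim follows because $j\ge\min\{N,\ln(1/\alpha)/6\}$ and $19\sqrt{12}<66$. ∎
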